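# Learning from Label Proportions with Dependent Bags: The Price of a Consistent Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from label proportions (LLP), a classifier is trained on bags of instances for which only the fraction of positives is revealed. Scott and Zhang gave a training objective that remains consistent under arbitrary dependence within bags. We ask whether any other loss can do better in their model. We first show that every consistent loss is, like theirs, a linear vote among the bags. We then determine the trade-off between consistency and speed over all losses. When the proportions lie in a window of width $W$, tolerating an approximation ratio $\alpha$ improves the noiseless learning rate by a factor of order $\alpha$, and by no more, until $\alpha$ reaches order $1/W$. This obstruction is specific to minimizing a fixed loss. We identify the minimax rate at every noise level and attain it, up to a logarithm, by letting the data select the loss.

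## 1 Introduction

In learning from label proportions (LLP), the learner receives bags of unlabeled instances, is told how many positives each bag contains, and must classify individual instances. Most methods assign a loss to each bag and minimize the sum. The classical choice is the empirical proportion risk (EPR), which penalizes the gap between predicted and observed proportions [2].

Scott and Zhang [1] observed that EPR can be inconsistent, and derived another objective from mutual contamination models. Their guarantee for the balanced error rate (BER) allows the instances in a bag to depend on one another in any way. This leaves open how much freedom remains in the choice of objective. Are there essentially different consistent losses, and what could be gained by giving up some consistency?

We answer both questions. A consistent loss must be linear in the predictions (Theorem 1), and consistent convex surrogates output the same classifiers as linear losses (Theorem 2). Our main result gives the best noiseless rate among all losses with a prescribed approximation ratio (Theorem 4).

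For example, take $N$ bags of size $n$ with binomial counts and a class of VC dimension $d$. Up to logarithms, the best rate at ratio $\alpha$ is $dn/(\alpha N)$ for $1\le\alpha\lesssim\sqrt n$. The objective of [1] lies at one end of this curve and EPR at the other. A learner that is not tied to one loss can be consistent and still achieve the rate $d\sqrt n/N$ (Theorem 5).

**Related Work.** The closest result is that of Li et al. [4] for iid examples. They show that EPR has fast noiseless rates but can fail under noise, and that two debiased objectives have nearly optimal dependence on $d$ and the accuracy in both regimes. The dependence on bag size was improved in [5, 6]. These papers analyze particular losses and assume independence within bags. Ma et al. [7] study moment matching in a different model, where bags may be assembled according to their features. Oliveira and Saporito [8] estimate class-conditional probabilities at the minimax rate, again under independence, using the regression weights of Goodman [9].

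For dependent bags, Yu et al. [2] bound the error in predicting proportions and deduce instance-level bounds for nearly pure bags. The bounds in [1] concern Lipschitz losses and decay no faster than $N^{-1/2}$. We are not aware of an earlier characterization of consistent losses in this model, or of a trade-off that applies to all losses.

Our upper bounds adapt known tools: Huber's clipping [11], empirical second-moment penalties [12, 13], and offset symmetrization [14]. Theorem 2 is a bag-level analogue of the derivative test of Bartlett, Jordan and McAuliffe [10].

**Notation.** Classifiers are maps $f:\mathcal X\to\{0,1\}$, and $P_+,P_-$ are the class-conditional distributions. Write $a(f)=P_-(f=1)$ and $b(f)=P_+(f=0)$. The BER is $\mathcal E(f)=(a(f)+b(f))/2$.

The class $\mathcal F$ has VC dimension $d$ and is taken countable to avoid measurability issues. If the bags contain $T$ instances in total, $\Lambda$ denotes the logarithm of the largest number of labelings of $T$ points by $\mathcal F$. Thus $\Lambda\le\min\{\log|\mathcal F|,\ d\log(T+1)\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $x_+=\max(x,0)$.

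## 2 Consistent Bag Losses

There are $N$ bags. Bag $i$ has $n_i$ instances $X_{ij}$, of which exactly $k_i=\gamma_in_i$ are positive. The learner sees $\gamma_i$ and the unordered bag. We regard the sizes and proportions as fixed and assume that the $\gamma_i$ are not all equal. After conditioning on the labels, the conditionally independent bag model of [1] reads as follows.

> **(CIBM)** The bags are independent. Every positive instance has marginal distribution $P_+$ and every negative instance has marginal distribution $P_-$. The joint distribution within each bag is otherwise arbitrary.

A *problem* is a distribution of the bags satisfying (CIBM). Two problems can be *mixed* by letting each bag independently choose between them with common probabilities. The result is again a problem.

The residual of $f$ on bag $i$ is $r_i(f)=\frac1{n_i}\sum_jf(X_{ij})-\gamma_i$. Counting false positives and false negatives gives

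$$\mathbb E\,r_i(f)=a(f)-2\gamma_i\mathcal E(f),\qquad \mathbb E\,r_i(f)^2\le\mathbb E|r_i(f)|\le2\mathcal E(f).\tag{1}$$

### 2.1 Bag Losses and Linear Votes

A *bag loss* is any collection of real functions $L=(L_1,\dots,L_N)$, normalized so that $L_i(0)=0$. Its empirical and population risks are

$$\widehat R(f)=\sum_iL_i(r_i(f)),\qquad R(f)=\mathbb E\widehat R(f).$$

Each $L_i$ may depend on the sizes and proportions of all bags. Every sum of symmetric functions of the bags' predicted labels has this form, up to a constant. This includes EPR and objectives that optimize over imputed labels, as in [3].

We say that $L$ *has ratio* $\alpha\ge1$ if, for every problem on a finite feature space, every minimizer $f$ of $R$ among all classifiers satisfies $\mathcal E(f)\le\alpha\min_g\mathcal E(g)$. A loss with ratio 1 is *(Fisher) consistent*.

A *linear vote* is a loss $L_i(r)=-c_ir$ whose weights satisfy

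$$\sum_ic_i=0,\qquad Q:=\sum_ic_i\gamma_i>0.\tag{2}$$

By (1), its risk is $R=2Q\mathcal E$, so it is consistent. With the 0-1 loss, the plug-in objective of [1] is a linear vote: a pair of bags whose proportions differ by $\delta$ receives weights proportional to $\pm\delta$.

**Theorem 1.** *A bag loss is consistent if and only if it agrees with a linear vote at all possible residuals.*

All proofs are in the appendix.

### 2.2 Convex Surrogates

Now let $f$ take scores in $[-1,1]$, classified by sign. A *convex surrogate* is an objective $\sum_iL_i(f(X_{i1}),\dots,f(X_{in_i}))$ in which each $L_i$ is symmetric, convex and continuously differentiable on $[-1,1]^{n_i}$. It is *consistent* if, on every finite problem, every population minimizer has the strict sign of $P_+(x)-P_-(x)$ wherever this difference is nonzero.

Consistency cannot constrain a loss at scores that it never uses. We therefore impose a nonredundancy condition.

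> **(NR)** The scores taken by unique population minimizers, over all finite problems, are dense in $[-1,1]$.

This holds, for instance, if the surrogate recovers $(P_+(x)-P_-(x))/(P_+(x)+P_-(x))$ when instances are independent.

**Theorem 2.** *A convex surrogate satisfying (NR) is consistent if and only if there are weights satisfying (2) such that*

$$\partial_1L_i(0,t_2,\dots,t_{n_i})=-c_i/n_i\quad\text{for all }i\text{ and }t_2,\dots,t_{n_i}.\tag{3}$$

*In that case, on every data set, every empirical minimizer over all score functions has the sign of $\sum_i\frac{c_i}{n_i}\#\{j:X_{ij}=x\}$ at each $x$ where this vote is nonzero.*

A consistent surrogate can therefore contain interactions, such as $(\sum_jt_j^2)^2$. These may affect the magnitudes of the scores, but they cannot overturn the vote.

## 3 Trading Consistency for Speed

Three measures of the spread of the proportions govern our bounds. With $\bar\gamma$ their mean, define

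$$V=\sum_i(\gamma_i-\bar\gamma)^2,\qquad D=\min_\tau\sum_i|\gamma_i-\tau|,\qquad W=\max_i\gamma_i-\min_i\gamma_i.$$

### 3.1 A Family of Losses

For $\lambda>0$, let

$$H_\lambda=\min_\tau\sum_i\min\left\{\lambda(\gamma_i-\tau)^2,\ \tfrac12|\gamma_i-\tau|\right\}.$$

This is nondecreasing in $\lambda$ and equals $\lambda V$ when $\lambda\le1/(2W)$. Since $\lambda u^2\ge|u|/2-1/(16\lambda)$, we also have

$$D/2-N/(16\lambda)\le H_\lambda\le D/2=:H_\infty.\tag{4}$$

Let $c_i$ be $\lambda(\gamma_i-\tau)$ clipped to $[-\frac12,\frac12]$, where $\tau$ is chosen by continuity to make $\sum_ic_i=0$. Set

$$Q_\lambda=\sum_ic_i\gamma_i,\qquad\widehat R_\lambda(f)=\sum_i\left(c_i^2r_i(f)^2-c_ir_i(f)\right).$$

This is a linear vote plus a weighted proportion risk.

**Proposition 3.** *The loss $\widehat R_\lambda$ has ratio $1+\lambda$. Under (CIBM), any minimizer $\widehat f$ of $\widehat R_\lambda$ over $\mathcal F$ satisfies*

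$$\mathbb E\,\mathcal E(\widehat f)\le(1+\lambda)\inf_{f\in\mathcal F}\mathcal E(f)+\frac{2\Lambda}{H_\lambda}.$$

### 3.2 The Optimal Trade-off

Call a problem *noiseless* if some $f\in\mathcal F$ has $\mathcal E(f)=0$. Define

$$\operatorname{err}(\alpha)=\inf_{L\text{ with ratio }\alpha}\ \sup_{\text{noiseless problems}}\mathbb E\,\mathcal E(\widehat f_L),$$

where $\widehat f_L$ minimizes $\widehat R$ over $\mathcal F$. The bounds below hold however ties are broken. For lower bounds only, we assume moderate proportions.

> **(MP)** $\gamma_i\in[\frac14,\frac34]$ for all $i$.

**Theorem 4.** *Assume (MP) and $d\ge4$.*

*(a) If $1\le\alpha\le10^{-3}/W$, then*

$$\min\left\{\frac1{\log N},\frac d{\alpha V}\right\}\lesssim\operatorname{err}(\alpha)\le\frac{16\Lambda}{\alpha V}.$$

*(b) If $\alpha\ge3/W$, then*

$$\min\left\{1,\frac dD\right\}\lesssim\operatorname{err}(\alpha)\le\frac{4\Lambda}D.$$

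Once the rates fall below $1/\log N$, the bounds match up to constants whenever $\log|\mathcal F|\lesssim d$. For every VC class they match up to a factor $\log T$. We have not optimized the constants.

As an illustration, let half of the bags have proportion $(1-W)/2$ and half $(1+W)/2$, with $W$ small. The best noiseless rate at ratio $\alpha\lesssim1/W$ is $d/(\alpha NW^2)$. The plug-in objective of [1] attains the endpoint $\alpha=1$. EPR with absolute error has ratio $2/W$ and attains the other endpoint, $d/(NW)$.

If instead the counts are drawn from $\mathrm{Binomial}(n,\frac12)$, with $N$ large and $\log N\ll n$, then with high probability $V\asymp N/n$, $D\asymp N/\sqrt n$ and $W\lesssim\sqrt{\log N/n}$. This gives the example in the introduction.

The proof yields two further conclusions. First, a loss that beats the lower bound in (a) fails badly under slight noise: it has a population minimizer with BER at least $1/16$ on a problem whose optimal BER is at most $1/(20\alpha)$. Second, the lower bound with $\alpha=1$ also applies to the consistent surrogates of Theorem 2, minimized over all score functions on $d$ points.

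## 4 Learning Without a Fixed Loss

The lower bound in Theorem 4(a) does not reflect a lack of information in the data. To avoid it, we minimize over $\lambda$ as well as $f$. Fix $\delta\in(0,\frac12)$, and set

$$\Gamma=\{2^j:j\in\mathbb Z,\ |j|\le\lceil\log_2N\rceil\},\qquad\Lambda_\delta=\Lambda+\log(|\Gamma|/\delta),$$

$$U(f)=\min_{\lambda\in\Gamma}\frac{\widehat R_\lambda(f)+4\Lambda_\delta}{2Q_\lambda}.$$

The relevant rate is

$$\psi(\eta,s)=\min\left\{1,\ \inf_{\lambda>0}\left(\lambda\eta+\frac s{H_\lambda}\right)\right\}.$$

**Theorem 5.** *(a) Let $\widehat f$ minimize $U$ over $\mathcal F$. For any problem, with $\eta=\inf_{\mathcal F}\mathcal E$, we have with probability at least $1-2\delta$*

$$\mathcal E(\widehat f)-\eta\le8\,\psi(\eta,\Lambda_\delta).$$

*(b) Assume (MP) and $d\ge4$, and let $\eta\in[0,\frac18]$. For every learner, possibly randomized or improper, there is a problem with $\inf_{\mathcal F}\mathcal E=\eta$ on which*

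$$\mathbb E\,\mathcal E(\widehat f)-\eta\gtrsim\psi(\eta,d).$$

Together with Proposition 3, part (b) places the minimax expected excess BER between constant multiples of $\psi(\eta,d)$ and $\psi(\eta,\Lambda)$. Part (a) adapts to $\eta$. It requires no merging of bags and no distributional assumption on the proportions. In the example with two proportions,

$$\psi(\eta,d)\asymp\min\left\{1,\ \sqrt{\frac{\eta d}{NW^2}}+\frac d{NW}\right\}.$$

## 5 Conclusion

Under arbitrary dependence within bags, consistency forces a loss to be a linear vote. When the proportions are close together, faster noiseless learning costs a proportionally worse approximation ratio, unless the loss is selected from the data. We have not determined the transition for $10^{-3}/W<\alpha<3/W$, or the trade-off for general surrogates when $\alpha>1$.

## A Proofs

### A.1 Proof of Theorem 1

Sufficiency was shown after (2). For necessity, call random counts $K_i\in\{0,\dots,n_i\}$ a *level family* if $\mathbb EK_i/n_i$ does not depend on $i$.

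Take two level families $(K_i)$ and $(K_i')$. In bag $i$, mark a uniformly random set of $K_i$ positions, and independently mark a uniformly random set of $K_i'$ positions. Let an instance's feature in $\{0,1\}^2$ record its two marks. This is a problem with $P_+=P_-$. Let $f$ and $g$ be the coordinate classifiers.

Mix in, with weight $\beta>0$, a problem with $P_+$ uniform on $\{f=1\}$ and $P_-$ uniform on $\{f=0\}$. Then $f$ is the unique BER-optimal classifier, so consistency forces it to minimize the risk. Letting $\beta\to0$ gives $R(f)\le R(g)$ in the original problem. By symmetry, $R(f)=R(g)$. Hence $\sum_i\mathbb EL_i(K_i/n_i-\gamma_i)$ has the same value for all level families.

Start with every $K_i$ uniform on $\{0,n_i\}$. For one bag and any $s\in\{0,\dots,n_i\}$, replace this distribution by masses $\frac12$ at $s$, $\frac s{2n_i}$ at $0$, and $\frac12-\frac s{2n_i}$ at $n_i$. The mean is unchanged, and equality of the risks gives

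$$L_i(s/n_i-\gamma_i)=(1-s/n_i)L_i(-\gamma_i)+(s/n_i)L_i(1-\gamma_i).$$

Thus $L_i$ is affine, and $L_i(0)=0$ gives $L_i(r)=-c_ir$. Comparing the families $K_i\equiv0$ and $K_i\equiv n_i$ gives $\sum_ic_i=0$. Therefore $R=2Q\mathcal E$, and consistency requires $Q>0$. ∎

### A.2 Proof of Theorem 2

Suppose (2) and (3) hold. Fix all scores except $f(x)$. The empirical objective is convex in $f(x)$, and its derivative at zero is minus the vote at $x$. The derivative of the population objective at zero is $-Q(P_+(x)-P_-(x))$. Both assertions about signs follow.

Conversely, suppose the surrogate is consistent. For each $i$, choose a vector $\mathbf t^i$ of $n_i-1$ scores from the dense set in (NR). Place the finitely many problems that produce these scores on disjoint spaces, and mix them. This gives a problem $\mathbb P_0$ on a finite set $\mathcal X_0$, with a unique minimizer $f_0$ and lists of points $\mathbf x^i$ satisfying $f_0(\mathbf x^i)=\mathbf t^i$.

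Add a new point $z$, take small $p_+,p_->0$, and define a problem $\mathbb P_1$ as follows. For each position of class $\sigma$ in bag $i$, on an event of probability $p_\sigma$, put $z$ in that position and fill the others with $\mathbf x^i$. Make these events disjoint. On the remaining event, fill the positions independently from $\mathcal X_0$ so that each position of class $\sigma$ has overall marginal

$$p_\sigma\delta_z+(1-p_\sigma)\operatorname{Unif}(\mathcal X_0).$$

The required masses are nonnegative when $p_\pm$ are small enough.

Mix $\mathbb P_1$ into $\mathbb P_0$ with weight $\beta$, and let $f_\beta$ be a minimizer. By compactness and uniqueness, $f_\beta\to f_0$ on $\mathcal X_0$ as $\beta\to0$. The score $f_\beta(z)$ minimizes the convex function

$$t\mapsto\sum_i\big(k_ip_++(n_i-k_i)p_-\big)L_i\big(t,f_\beta(\mathbf x^i)\big).$$

If $p_+>p_-$, consistency gives $f_\beta(z)>0$, so the derivative at zero is nonpositive. Let $\beta\to0$ and then $p_+\downarrow p_-$. Repeating the argument with $p_+<p_-$ yields

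$$\sum_in_i\,\partial_1L_i(0,\mathbf t^i)=0.$$

The vectors $\mathbf t^i$ vary separately over dense sets. By continuity each summand is a constant $-c_i$, and $\sum_ic_i=0$.

Finally, suppose $Q\le0$, and take a minimizer and a point with $P_+(x)>P_-(x)$. The derivative at $f(x)=0$ is nonnegative, so replacing the positive score $f(x)$ by zero gives another minimizer. This contradicts consistency. ∎

### A.3 Proofs of the Upper Bounds

**Lemma 6.** *Let $|c_i|\le\frac12$ and $x_i=x_i(f)=c_ir_i(f)$. Let $\Xi$ be either*

$$\sup_{f\in\mathcal F}\sum_i(x_i-\mathbb Ex_i-x_i^2)\qquad\text{or}\qquad\sup_{f\in\mathcal F}\sum_i(x_i-\mathbb Ex_i-\mathbb Ex_i^2).$$

*Then $\mathbb Ee^{\Xi/4}\le e^\Lambda$. In particular, $\mathbb E\Xi\le4\Lambda$.*

*Proof.* Put $h_i=x_i-x_i^2/2$ in the first case and $h_i=x_i+x_i^2/2$ in the second. Each summand equals $h_i-\mathbb Eh_i-\frac12(x_i^2+\mathbb Ex_i^2)$, and $h_i^2\le2x_i^2$.

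Introduce an independent copy of the bags, denoted by primes, and Rademacher signs $\sigma_i$. Jensen's inequality, symmetrization and Cauchy–Schwarz give

$$\mathbb Ee^{\Xi/4}\le\mathbb E\exp\Big(\tfrac14\sup_f\sum_i\big[\sigma_i(h_i-h_i')-\tfrac12(x_i^2+x_i'^2)\big]\Big)\le\mathbb E\sup_f\exp\Big(\tfrac12\sum_i\big[\sigma_ih_i-\tfrac12x_i^2\big]\Big).$$

Given the data, the last supremum has at most $e^\Lambda$ distinct terms. Each has expectation over the signs at most $\exp\sum_i(h_i^2/8-x_i^2/4)\le1$. ∎

**Proof of Proposition 3.** The clipped weights satisfy

$$Q_\lambda=\sum_ic_i(\gamma_i-\tau)\ge H_\lambda,\qquad\sum_ic_i^2\le\lambda Q_\lambda.$$

By (1),

$$2Q_\lambda\mathcal E(f)\le\mathbb E\widehat R_\lambda(f)\le2Q_\lambda(1+\lambda)\mathcal E(f),$$

which proves the ratio. The first supremum in Lemma 6 is

$$\Xi_\lambda=\sup_{f\in\mathcal F}\big(2Q_\lambda\mathcal E(f)-\widehat R_\lambda(f)\big).\tag{5}$$

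Hence $2Q_\lambda\mathcal E(\widehat f)\le\widehat R_\lambda(f)+\Xi_\lambda$ for each $f\in\mathcal F$. Taking expectations finishes the proof. ∎

**Upper bounds in Theorem 4.** For $2\le\alpha\le1/W$, apply Proposition 3 with $\lambda=\alpha/2$.

For $\alpha<2$, consider a linear vote with $|c_i|\le\frac12$ and $\sum_ic_i^2\le Q/2$. On a noiseless problem its minimizer has $\sum_ix_i(\widehat f)\ge0$. By (1), the second supremum in Lemma 6 is then at least $Q\mathcal E(\widehat f)$, so $\mathbb E\mathcal E(\widehat f)\le4\Lambda/Q$. The choice $c_i=(\gamma_i-\bar\gamma)/2$ gives $8\Lambda/V$, which completes (a).

The same calculation covers the plug-in objective of [1], scaled to have weights $\pm\delta/4$. If largest proportions are paired with smallest, every pair straddles a median, so $4Q=\sum_{\text{pairs}}\delta^2\ge V$.

For (b), let $i_+$ and $i_-$ index a largest and a smallest proportion, and use

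$$\widehat R=\sum_i|r_i|+N\big(|r_{i_+}|+|r_{i_-}|\big).$$

By (1), $2NW\mathcal E\le R\le6N\mathcal E$, so this loss has ratio $3/W$. On a noiseless problem all residuals of its minimizer vanish. By (5), $\mathbb E\mathcal E(\widehat f)\le2\Lambda/H_\lambda$ for every $\lambda$, and this tends to $4\Lambda/D$. The same bound holds for the plain EPR $\sum_i|r_i|$, which has ratio $N/D$ because its risk lies between $2D\mathcal E$ and $2N\mathcal E$. ∎

**Proof of Theorem 5(a).** By Lemma 6, Markov's inequality and a union bound over $\Gamma$, with probability at least $1-\delta$ we have $\mathcal E(f)\le U(f)$ for all $f\in\mathcal F$.

Fix $f$ and $\lambda\in\Gamma$. The variable $y_i=x_i^2-x_i$ satisfies $|y_i|\le\frac32|x_i|<1$, so $e^{y_i}\le1+y_i+y_i^2\le1-x_i+4x_i^2$. Thus

$$\mathbb Ee^{\widehat R_\lambda(f)}\le\exp\big(2Q_\lambda(1+4\lambda)\mathcal E(f)\big).$$

By Markov's inequality again, with probability at least $1-2\delta$,

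$$\mathcal E(\widehat f)\le U(f)\le(1+4\lambda)\mathcal E(f)+\frac{5\Lambda_\delta}{2H_\lambda}.$$

The right side is deterministic, so we may take its infimum over $f\in\mathcal F$ and $\lambda\in\Gamma$.

It remains to compare with an arbitrary $\lambda>0$. Since $\Lambda_\delta>1$, only values with $H_\lambda>1$ matter in $\psi$. For these, $\lambda>1/N$ and $D>2$. The smallest grid point $\lambda'\ge\min(\lambda,N)$ satisfies $\lambda'\le2\lambda$ and, by monotonicity and (4), $H_{\lambda'}\ge H_\lambda/2$. The claim follows. ∎

### A.4 Error Patterns

Both lower bounds use dependence to make false positives and false negatives cancel. Assume (MP). Given $\tau\in[\frac14,\frac34]$, $\rho\in(0,\frac12]$ and $\nu_i\in[0,\rho/3]$, put

$$u_i=\gamma_i-\tau,\quad a=\rho\tau,\quad b=\rho(1-\tau),\quad z_i=\min\{(1-\gamma_i)a,\gamma_ib\}-\nu_i\gamma_i(1-\gamma_i).$$

We have $z_i\ge0$ because $a,b\ge\rho/4$. The *pattern* $(\rho,\nu)$ centered at $\tau$ generates predictions for bag $i$ through three disjoint events.

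- **Noise**, with probability $\nu_i$. All predictions are 1 with conditional probability $\gamma_i$, and otherwise all are 0.
- **Drift**, with probability $\pi_i$. If $u_i>0$, then $\pi_i=\rho u_i/\gamma_i$ and all predictions are 0. Otherwise $\pi_i=\rho|u_i|/(1-\gamma_i)$ and all are 1. In both cases $\pi_i\le4\rho|u_i|$.
- **Swap**, with probability $z_i/\min(\gamma_i,1-\gamma_i)$. A uniformly random set of $\min(k_i,n_i-k_i)$ instances from each class is misclassified. The residual is zero.

Outside these events, all predictions are correct.

Since $\gamma_ib-(1-\gamma_i)a=\rho u_i$, the expected fraction of the bag that is falsely positive is

$$\nu_i\gamma_i(1-\gamma_i)+\rho(-u_i)_++z_i=(1-\gamma_i)a.$$

Likewise, the expected falsely negative fraction is $\gamma_ib$. By symmetry, each negative is misclassified with probability $a$ and each positive with probability $b$, in every bag. Every outcome of the three events misclassifies an entire class. Their probabilities therefore sum to at most $a+b=\rho$, and the pattern is well defined.

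### A.5 Proof of the Lower Bounds in Theorem 4

Part (b) follows from Theorem 5(b) with $\eta=0$. For (a), fix a loss with ratio $\alpha\le10^{-3}/W$, and center all patterns at $\bar\gamma$, so that $|u_i|\le W$ and $\sum_iu_i^2=V$. Define

$$A_i=L_i(1-\gamma_i),\qquad B_i=L_i(-\gamma_i),\qquad\mu_i=\gamma_iA_i+(1-\gamma_i)B_i,$$

$$w_i=\max(|A_i|,|B_i|),\qquad S=\sum_iw_i|u_i|.$$

Predictions that follow the pattern $(\rho,\nu)$ have risk $\sum_i\nu_i\mu_i+\rho\Delta$, where $\Delta$ does not depend on $(\rho,\nu)$ and $|\Delta|\le4S$.

**Step 1: the ratio limits the nonlinearity.** Let $\rho=1/(10\alpha)$. Generate one set of predictions from the pattern $(\rho,\nu)$ with $\nu_i=\frac\rho3\mathbf 1\{\mu_i>0\}$, and another from the pattern $(\frac12,0)$. Since $\rho+\frac12\le1$, we can couple them so that they never both err in the same bag. Let each instance's feature be its pair of predictions. This is a problem on $\{0,1\}^2$, with coordinate classifiers $f$ and $g$.

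Each of the four points has mass at least $1/8$ under the class that $f$ assigns to it. Every classifier other than $f$ therefore has BER at least $1/16$, whereas $\alpha\mathcal E(f)=1/20$. So $f$ is the only minimizer of $R$, and

$$\frac\rho3\sum_i(\mu_i)_++\rho\Delta=R(f)<R(g)=\frac\Delta2.$$

It follows that

$$S>0,\qquad\sum_i(\mu_i)_+\le60\alpha S.\tag{6}$$

This is our only use of the ratio.

**Step 2: many bags reward a wrong prediction.** Call bag $i$ *good* if $\mu_i\le w_i/8$. For a good bag, put $v_i=-\min(A_i,B_i)$. Then $v_i\ge w_i/6$. Indeed, either the minimum is $-w_i$, or one of the two values is $w_i$ and has weight at least $1/4$ in $\mu_i$, which forces the other to be at most $-w_i/6$.

By (6), the remaining bags contribute at most $8W\sum_i(\mu_i)_+\le480\alpha WS\le S/2$ to $S$. Hence

$$\sum_{i\text{ good}}v_i|u_i|\ge S/12.\tag{7}$$

Relabel the bags so that the good ones come first, with $v_1\ge v_2\ge\cdots$.

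**Step 3: a noiseless problem.** Given $q\in(0,\frac16]$ and a set $I$ of good bags, set

$$\epsilon=\min\{\tfrac12,3\alpha q\},\qquad J=\min\{\lfloor d/4\rfloor,\lfloor1/(2\epsilon)\rfloor\}.$$

Use the pattern with $\rho=J\epsilon$ and $\nu_i=Jq\mathbf 1\{i\in I\}$, and let an instance's feature be the pair (label, prediction). Mix $J$ disjoint copies of this four-point problem with equal weights, placing them on points shattered by $\mathcal F$. The resulting problem is noiseless.

Every bag lies in one copy, so an empirical minimizer minimizes the contribution of each copy separately. Fix a copy. The true labeling contributes zero. Let $Z$ be the contribution of the labeling given by the prediction coordinate. If $Z<0$, the minimizer misclassifies a point of this copy, which adds at least $\epsilon/8$ to its BER. Since $J\epsilon\ge\frac14\min\{1,d\alpha q\}$,

$$\mathbb E\,\mathcal E(\widehat f_L)\ge\tfrac1{32}\min\{1,d\alpha q\}\,\mathbb P(Z<0).\tag{8}$$

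The bags contribute independently to $Z$. A bag $i\in I$ has a noise event in the fixed copy with probability $q$. Any bag has a drift event there with probability at most $4\epsilon|u_i|$. If $Y_0$ is the sum of $w_i$ over these drift events, then

$$\mathbb EY_0\le12\alpha qS.\tag{9}$$

Let $M=\lceil C_0\alpha^2V\rceil$, where $C_0$ is an absolute constant chosen below. By (7), either the good bags with $i>M$ or those with $i\le M$ contribute at least $S/24$ to that sum. We choose $q$ and $I$ accordingly.

**Step 4: the case of many small weights.** Suppose the good bags with $i>M$ contribute at least $S/24$. By Cauchy–Schwarz, their weights satisfy $\sum v_i^2\ge S^2/(576V)$. Let $I$ contain all good bags, and take $q=1/(6M)$.

Let $\mathcal N$ be the set of bags with a noise event in the fixed copy. For $i\in\mathcal N$, define $\xi_i=-v_i$ on a noise outcome with loss $-v_i$. On the other outcome, give $\xi_i$ the value that makes its conditional mean zero. The two outcome probabilities lie in $[\frac14,\frac34]$. Hence the bag's loss is at most $\xi_i+4(\mu_i)_+$, and conditionally on $\mathcal N$,

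$$\mathbb E\xi_i^2\ge v_i^2/3,\qquad\mathbb E\xi_i^4\le3(\mathbb E\xi_i^2)^2.$$

Thus $Z\le\xi+Y$, where $\xi=\sum_{i\in\mathcal N}\xi_i$ and $Y=Y_0+4\sum_{i\in\mathcal N}(\mu_i)_+$. By (6) and (9), $\mathbb EY\le252\alpha qS$.

We use the Paley–Zygmund inequality, $\mathbb P(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$, twice. First let $\Phi=\sum_{i\in\mathcal N}\min(v_i,v_M)^2$. Then

$$\mathbb E\Phi\ge\max\left\{\frac{v_M^2}6,\frac{qS^2}{576V}\right\},\qquad\operatorname{Var}\Phi\le v_M^2\,\mathbb E\Phi\le6(\mathbb E\Phi)^2.$$

So $\Phi\ge\frac12\mathbb E\Phi$ with probability at least $1/28$.

Next, given $\mathcal N$, the sum $\xi$ has mean zero, variance $s^2\ge\Phi/3$ and fourth moment at most $3s^4$. Hölder's inequality gives $\mathbb E(-\xi)_+=\frac12\mathbb E|\xi|\ge s/(2\sqrt3)$. Hence $\xi\le-s/7$ with conditional probability at least $1/48$. Combining the two estimates,

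$$\mathbb P\left(\xi\le-\frac S{412}\sqrt{\frac qV}\right)\ge\frac1{1344}.$$

On the other hand, Markov's inequality gives

$$\mathbb P\left(Y\ge\frac S{412}\sqrt{\frac qV}\right)\le412\cdot252\,\alpha\sqrt{qV}\le\frac{412\cdot252}{\sqrt{6C_0}}.$$

Choose $C_0$ so that this is at most $1/2688$. Then $\mathbb P(Z<0)\ge1/2688$, and (8) yields $\mathbb E\mathcal E(\widehat f_L)\gtrsim\min\{1,d\alpha/M\}$.

**Step 5: the case of a few large weights.** Otherwise, the good bags with $i\le M$ satisfy $\sum v_i\ge S/(24W)\ge40\alpha S$. Define

$$\theta_l=\max\left\{\sqrt{l/M},\ 1/\log(eM)\right\}\le1,\qquad1\le l\le M.$$

Since $\sum_{l\le M}\theta_l/l\le3$, some good index $l\le M$ has $v_l\ge13\alpha S\theta_l/l$. Take $I=\{1,\dots,l\}$ and $q=\theta_l/(6l)$. Then $v_i\ge78\alpha qS$ for all $i\in I$.

For $i\in I$, consider the event that, in the fixed copy:

1. bag $i$ has a noise event with loss $-v_i$;
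2. no other bag has a noise event;
3. the other bags contribute less than $v_i$ to $Y_0$.

The first condition has probability at least $q/4$ and is independent of the other two. The second fails with probability at most $lq\le1/6$. By (9), the third fails with probability at most $1/6$. These $l$ events are disjoint and each implies $Z<0$, so $\mathbb P(Z<0)\ge lq/6=\theta_l/36$. By (8),

$$\mathbb E\,\mathcal E(\widehat f_L)\gtrsim\min\left\{\theta_l,\frac{d\alpha\theta_l^2}l\right\}\ge\min\left\{\frac1{\log(eM)},\frac{d\alpha}M\right\}.$$

The final bound holds in both cases. We have $M\le2\max\{1,C_0\alpha^2V\}$ and $\alpha^2V\le\alpha^2W^2N\le N$, which gives (a).

For a linear vote, $Z<0$ means that the vote at some point of the copy has strictly the wrong sign. By Theorem 2, the corresponding surrogate errs at that point too. This proves the remark on surrogates. ∎

### A.6 Proof of Theorem 5(b)

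Let $\rho=\psi(\eta,d)/500$ and $\lambda=\rho/\eta$, with $\lambda=\infty$ if $\eta=0$. The definition of $\psi$ gives $\rho H_\lambda\le d/499$. Choose $\tau\in[\frac14,\frac34]$ attaining $H_\lambda$.

We build two problems on four points $x^+,x^-,y,y'$. By default, a bag has its positives at $x^+$ and its negatives at $x^-$. We modify it on the following disjoint events, whose total probability is at most $4\eta+\rho\le1$.

- For each class and each of $y,y'$, with probability $\eta$ the whole class moves to that point.
- On the error events of the pattern $(\rho,0)$ centered at $\tau$, the misclassified positives move to $y$ and the misclassified negatives move to $y'$. In the second problem, $y$ and $y'$ are exchanged.

In the first problem,

$$P_+(y)=\eta+b,\qquad P_-(y)=P_+(y')=\eta,\qquad P_-(y')=\eta+a.$$

Both problems therefore have optimal BER $\eta$. They require opposite labels at $y$, and the wrong label costs at least $\rho/8$.

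A swap event produces the same unordered bag in both problems. The two distributions of bag $i$ thus differ only by moving the drift mass $\pi_i\le4\rho|u_i|$ between two outcomes that each have additional mass $\eta$.

Mix $J=\lfloor d/4\rfloor\ge d/7$ disjoint copies with equal weights on a shattered set, choosing either problem in each copy. Changing the choice in one copy changes the distribution of bag $i$, in squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$, by at most

$$\frac2J\left(\sqrt{\eta+\pi_i}-\sqrt\eta\right)^2\le\frac{16\rho}J\min\left\{\lambda u_i^2,\tfrac12|u_i|\right\}.$$

Squared Hellinger distance is subadditive over independent bags. For the whole sample it is therefore at most $16\rho H_\lambda/J\le112/499<1/4$, and the total variation distance is at most $1/2$.

Following Assouad's argument [15], make the $J$ choices independently and uniformly. In each copy, any learner mislabels $y$ with probability at least $1/4$, at a cost of at least $\rho/(8J)$. Its average excess BER is at least $\rho/32$. ∎
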